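# Optimal Horizontal Composition of Subject Level Privacy in Honest-but-Curious Federations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how subject level privacy loss adds up across the users of an honest-but-curious federation. Suppose that each of $s$ users guarantees $\mu$-Gaussian differential privacy for its share of a subject's data, over honest executions of the whole protocol. Adaptive composition would put the subject's total loss near $\mu\sqrt{2s\log(1/\delta)}$. We show that the true worst case is larger by an unbounded factor. It also depends on the number of rounds $R$, although the local guarantees already cover all rounds. For constant $\varepsilon$ and $1\ll\log(1/\delta)\ll s$, it is

$$\varepsilon=\Big(2\cos\frac{\pi}{R+2}+o(1)\Big)\,\mu\sqrt s\,\log(1/\delta).$$

When $\log(1/\delta)\ge 2s$ and rounds are unrestricted, the worst case asymptotically equals the group privacy bound. Our lower bounds come from a protocol in which each user sends one bit per round and the server only decides when to stop. The loss is visible in the final averaged model. Our matching upper bounds hold for all protocols and need only a moments accountant guarantee.

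## 1 Introduction

In cross-silo federated learning, the records of one person, a *subject*, can be held by many federation *users*. Marathe et al. [17] study differential privacy (DP) for subjects when the users and the server are honest but curious. Each user protects its own share of the data, and the losses then accumulate across users. They name this effect *horizontal composition* and count it among the main obstacles to utility.

Marathe et al. identify worst case horizontal composition with adaptive composition. They conclude that the moments accountant [1], Rényi DP [18] and Gaussian DP (GDP) [9] apply to it. Their theorem on training rounds has a black-box form: it assumes only that each user enforces a guarantee over the whole training run.

We ask for the best possible theorem of this form. The answer depends on what the local guarantee means. If it holds against *every* strategy of the other parties, concurrent composition theorems apply [16, 19, 20], and $s$ guarantees of $\mu$-GDP give $\sqrt s\mu$-GDP. DP-SGD with a fixed noise scale and step count has a guarantee against every strategy, and our examples do not affect its accounting.

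An honest-but-curious federation requires less: the transcript of an *honest* execution must be private [2]. This is a natural place to look for savings, because a user can average its loss over the server's coins and the other users' noise. We determine how such guarantees compose. With $\ell=\log(1/\delta)$, the leading terms for constant $\varepsilon$ and $\delta\to0$ are as follows.

| Local $\mu$-GDP guarantee | Range | Worst case $\varepsilon$ |
|---|---|---|
| Against every strategy [20] | all $s$ | $\mu\sqrt{2s\ell}$ |
| Honest executions, $R$ rounds | $\ell=o(s)$ | $2\cos\frac{\pi}{R+2}\cdot\mu\sqrt s\,\ell$ |
| Honest executions, any number of rounds | $\ell=o(s)$ | $2\mu\sqrt s\,\ell$ |
| Honest executions, any number of rounds | $\ell\ge2s$ | $s\mu\sqrt{2\ell}$ |

The third row has a simple reading. Convert each local guarantee to approximate DP with $\varepsilon_0\approx\mu\sqrt{2\ell}$, and insert this into the strong composition formula $\varepsilon_0\sqrt{2s\ell}$ [10]. The moments accountant was designed to avoid this detour. Across honest-but-curious users the detour is optimal, including its constant. The fourth row is the group privacy bound, which makes no use of the fact that the users are separate parties.

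The closest earlier results concern other local guarantees. Bun, Nelson and Stemmer [4] show that group privacy degrades like $\sqrt s$ under pure local DP. Kairouz, Oh and Viswanath [12] give the optimal adaptive composition theorem and study the optimality of randomized response among several parties. Liu and Li [15] treat cross-silo composition for independent, non-interactive mechanisms. For Gaussian guarantees on honest executions, we know of no earlier lower bound above the first row of the table.

Our proofs borrow several ideas. Giving all summands a common random scale is a known way to build martingales with heavy tails [11, 14], and it underlies our one round example. Releasing a secret at gradually weaker privacy levels comes from [13, 21]. Our upper bound for unrestricted rounds applies Burkholder's method [6] to a self-normalized exponential in the style of [7]. The new ingredients are the stopping rule and a matching analysis of each round. The server continues only while the aggregate is improbably large, so one rare event both raises the subject's loss and entitles every user to reveal more.

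Section 2 gives the definitions. Section 3 constructs the protocols, and Section 4 proves that they are the worst case. Section 5 gives a numerical instance, and Section 6 concludes.

## 2 Subject Level Privacy on Honest Executions

User $j\in\{1,\dots,s\}$ holds a dataset $D_j$, and $D=(D_1,\dots,D_s)$. An *$R$-round protocol* starts with the server drawing coins $\omega$. In each round every user sends a message, possibly empty. The message depends on the user's data and private coins, on $\omega$, and on the messages of earlier rounds. The coins of different parties are independent, and all spaces are standard Borel. The *transcript* consists of $\omega$ and all messages, and $P_D$ denotes its law.

We call $D,D'$ *subject adjacent* if one results from the other by deleting one subject's items at all users. We call them *locally adjacent* if the deletion takes place at a single user. Write $H_\varepsilon(P\|Q)=\sup_S\,(P(S)-e^\varepsilon Q(S))$.

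**Definition 2.1.** A protocol is *subject level $(\varepsilon,\delta)$-DP* if $H_\varepsilon(P_D\|P_{D'})\le\delta$ for all subject adjacent $D,D'$.

**Definition 2.2.** A protocol is *locally $\mu$-Gaussian* if, for all locally adjacent $D,D'$ and all $\varepsilon\ge0$,
$$H_\varepsilon(P_D\|P_{D'})\le H_\varepsilon(\mathcal N(\mu,1)\,\|\,\mathcal N(0,1)).$$
It is *locally $\mu$-concentrated* if, for all such $D,D'$ and all $\lambda>0$,
$$\mathbb E_{P_D}\big[(dP_D/dP_{D'})^\lambda\big]\le e^{\lambda(\lambda+1)\mu^2/2}.$$

The first condition is $\mu$-GDP. The second is the moments accountant bound of the Gaussian mechanism, also called $\mu^2/2$-zCDP [5]. The first implies the second [9].

**Definition 2.3.** Let $\varepsilon_R=\varepsilon_R(s,\mu,\delta)$ be the least $\varepsilon\ge0$ such that every locally $\mu$-Gaussian $R$-round protocol is subject level $(\varepsilon,\delta)$-DP. Let $\varepsilon_\infty=\sup_R\varepsilon_R$.

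Our upper bounds use only concentration, so all our bounds on $\varepsilon_R$ hold under either notion.

Throughout, logarithms are natural, $\bar\Phi(z)=\Pr[\mathcal N(0,1)\ge z]$, and
$$\ell=\log(1/\delta),\qquad m=\mu\sqrt s .$$
Asymptotic statements refer to *regular* sequences of parameters, meaning that
$$\ell\to\infty,\qquad m\to m_*\in[0,\infty),\qquad |\log m|=o(\ell).$$
The last condition excludes losses so small that $\delta$ absorbs them.

We pass between DP and tail bounds by a standard lemma.

**Lemma 2.4.** *Let $L=\log(dP/dQ)$ and $0<\eta<1$.*

*(a) If $P(L>\varepsilon)\le\delta$, then $H_\varepsilon(P\|Q)\le\delta$.*

*(b) If $P(L\ge t)\ge\delta/\eta$ and $H_\varepsilon(P\|Q)\le\delta$, then $\varepsilon\ge t+\log(1-\eta)$.*

The optimal constant will be the top eigenvalue of a tridiagonal matrix:
$$\gamma_R(m)=\max_{x_0^2+\dots+x_R^2=1}\ \sum_{r=1}^R\big(2x_{r-1}x_r+m\,x_{r-1}^2\big),\qquad \gamma_\infty(m)=2+m. \tag{1}$$

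**Lemma 2.5.** *We have $\gamma_R(0)=2\cos\frac{\pi}{R+2}$, and $\gamma_R(m)\to\gamma_\infty(m)$ as $R\to\infty$. For finite $R$, the maximum in (1) is attained at a strictly positive vector $x$. Put $\gamma=\gamma_R(m)$, $\tau_0=0$ and $\tau_r=x_{r-1}/x_r$. Then*
$$0=\tau_0<\tau_1<\dots<\tau_R=\gamma,\qquad m+1/\tau_r=\gamma-\tau_{r-1}\quad(1\le r\le R).$$

Both lemmas are proved in the appendix. We also use two classical results.

**Bernstein's inequality** [3, Theorem 2.10]. Consider a sum of independent centered variables, each bounded in absolute value by $B$, with total variance at most $v$. It exceeds $\sqrt{2vt}+Bt/3$ with probability at most $e^{-t}$.

**Gärtner–Ellis theorem** [8, Theorem 2.3.6]. Suppose random vectors $\xi\in\mathbb R^R$ satisfy $\ell^{-1}\log\mathbb E e^{\ell\langle\lambda,\xi\rangle}\to\|\lambda\|^2/4$ for every $\lambda$. Then $\limsup\ell^{-1}\log\Pr[\xi\in F]\le-\inf_{y\in F}\|y\|^2$ for closed $F$, and $\liminf\ell^{-1}\log\Pr[\xi\in O]\ge-\inf_{y\in O}\|y\|^2$ for open $O$.

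## 3 Worst Case Protocols

Fix a target subject. Let $b_j=+1$ if $D_j$ contains an item of this subject, and $b_j=-1$ otherwise. Our protocols read only these bits, so their local guarantees hold even when a user's entire dataset is replaced.

Let $P_+$ and $P_-$ be the transcript laws when all bits are $+1$ and when all bits are $-1$. These come from subject adjacent datasets. In this section $L=\log(dP_+/dP_-)$.

### 3.1 A Shared Noise Scale

One round is enough to break the $\sqrt s$ rule. In the protocol *SharedScale*, the server announces a number $A$ distributed as $|\mathcal N(\mu^2/2,\mu^2)|$. User $j$ replies $T_j=b_jA$ with probability $e^A/(1+e^A)$, and $T_j=-b_jA$ otherwise.

**Theorem 3.1.** *SharedScale is locally $\mu$-Gaussian, and for every $\lambda>0$,*
$$\mathbb E_{P_+}e^{\lambda L}\ge 2^{-s}e^{s\lambda(s\lambda+1)\mu^2/2}.$$
*In particular, it is not subject level $\nu$-GDP for any $\nu<s\mu$.*

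*Proof.* The density $f$ of $\mathcal N(\mu^2/2,\mu^2)$ satisfies $f(a)/f(-a)=e^a$. Hence $T_j\sim\mathcal N(b_j\mu^2/2,\mu^2)$, which is exactly a Gaussian mechanism with parameter $\mu$. The rest of the transcript can be generated from $|T_j|$ without knowing $b_j$. This proves the local guarantee.

We have $L=\sum_jT_j$. Under $P_+$ and given $A$, this equals $sA$ with probability at least $2^{-s}$. Since $A$ stochastically dominates $\mathcal N(\mu^2/2,\mu^2)$, the moment bound follows. Letting $\lambda\to\infty$ gives the last claim. ∎

### 3.2 Gradual Release with Early Stopping

In SharedScale, a large loss needs two separate rare events: a large scale, and agreement among the users. Our second protocol makes the agreement itself trigger the larger scale.

> **Algorithm 1: GradualRR**
>
> **Parameters:** start probability $p$; levels $0<a_1<\dots<a_R$; thresholds $t_1,\dots,t_R$. Put $\rho_r=\tanh(a_r/2)$ and $\rho_{R+1}=1$.
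>
> **User $j$, before the first round:**
> 1. Set $\sigma_{j,R+1}=b_j$.
> 2. For $r=R$ down to $1$: with probability $\rho_r/\rho_{r+1}$ set $\sigma_{j,r}=\sigma_{j,r+1}$. Otherwise draw $\sigma_{j,r}$ uniformly from $\{\pm1\}$.
>
> **Server:**
> 1. Set $\theta=0$. With probability $1-p$, halt.
> 2. For $r=1$ to $R$: collect $\sigma_{j,r}$ from every user, and set $S_r=\sum_j\sigma_{j,r}$ and $\theta=a_rS_r/s$. Halt if $S_r<t_r$.
>
> **Output:** the last value of $\theta$.

Let $N$ be the number of rounds executed, and put $a_0=0$. The first $r$ signs of user $j$ equal $y_1,\dots,y_r$ with probability
$$\frac{1+b_jy_r\rho_r}{2}\prod_{i<r}\frac{1+y_iy_{i+1}\rho_i/\rho_{i+1}}{2}. \tag{2}$$
Since $(1+\rho_r)/(1-\rho_r)=e^{a_r}$, changing one bit gives a privacy loss of absolute value $a_N$. Changing all bits gives $L=s\theta$. So the final averaged model reveals as much about the target as the whole transcript.

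**Lemma 3.2.** *If $P_+(N\ge r)\le\bar\Phi(a_r/\mu)$ for $1\le r\le R$, then GradualRR is locally $\mu$-Gaussian.*

*Proof.* With all coins fixed, every sign is nondecreasing in the bits, and therefore so is $N$. The assumed bound thus holds for every input.

Let $P,P'$ be the laws for two inputs that differ in one bit. Put $\Lambda=\log(dP/dP')$ and $\Pi=(P+P')/2$. For $\varepsilon\ge0$,
$$H_\varepsilon(P\|P')=\mathbb E_\Pi\,g(\Lambda),\qquad g(t)=\frac{2(e^t-e^\varepsilon)_+}{1+e^t}.$$
The function $g$ is nondecreasing and vanishes for $t\le0$. For $t>0$,
$$\Pi(\Lambda\ge t)\le\Pi(a_N\ge t)\le\bar\Phi(t/\mu).$$
The same formula for $H_\varepsilon$ holds for the Gaussian pair. There the corresponding tail is
$$\tfrac12\Pr\big[\,|\mathcal N(\mu/2,1)|\ge t/\mu\,\big]\ge\bar\Phi(t/\mu).$$
So the Gaussian pair has the larger value of $H_\varepsilon$. ∎

### 3.3 Large Federations

We read the levels and thresholds off the maximizer in (1).

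**Theorem 3.3.** *Fix $R\in\{1,2,\dots,\infty\}$. Along every regular sequence with $\ell=o(s)$,*
$$\varepsilon_R\ge(\gamma_R(m_*)-o(1))\,m\ell .$$

*Proof.* By Lemma 2.5 it suffices to treat finite $R$. Take $x$, $\tau$ and $\gamma$ from that lemma, applied to $m_*$. Fix $c\in(0,1)$ and set
$$w_r=x_0^2+\dots+x_{r-1}^2,\qquad a_r=c\mu\sqrt{2w_r\ell},\qquad p=e^{-cx_0^2\ell}.$$
We work under $P_+$, and we define $S_r$ for all $r\le R$ whether or not round $r$ is executed.

*The law of the aggregates.* Put $Z_0=0$ and $Z_r=a_rS_r/(m\ell)$. We have $\mathbb E\sigma_{j,r}=\rho_r$, and $\mathbb E\sigma_{j,r}\sigma_{j,r'}=\rho_r/\rho_{r'}$ for $r\le r'$. Since $a_r=O(\sqrt{\ell/s})\to0$, we have $\rho_r\sim a_r/2$. Hence
$$\mathbb EZ_r\to c^2m_*w_r,\qquad \ell\operatorname{Cov}(Z_r,Z_{r'})\to2c^2w_r\quad(r\le r').$$
Define $\xi\in\mathbb R^R$ by
$$Z_r-Z_{r-1}=2cx_{r-1}\xi_r+c^2m_*x_{r-1}^2. \tag{3}$$
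Then $\mathbb E\xi\to0$ and $\ell\operatorname{Cov}(\xi)\to I/2$.

Up to a deterministic shift, $\ell\xi$ is a sum of $s$ independent vectors of norm $O(\sqrt{\ell/s})$. Expanding their cumulant generating functions gives
$$\frac1\ell\log\mathbb Ee^{\ell\langle\lambda,\xi\rangle}=\langle\lambda,\mathbb E\xi\rangle+\frac\ell2\operatorname{Var}\langle\lambda,\xi\rangle+O\big(\sqrt{\ell/s}\big)\longrightarrow\frac{\|\lambda\|^2}{4}.$$
So the Gärtner–Ellis theorem applies to $\xi$. By (3), we can choose $t_r$ so that $\{S_r\ge t_r\}$ is the event
$$\mathcal E_r=\Big\{\sum_{i=1}^r x_{i-1}(\xi_i-\sqrt c\,x_i)\ge0\Big\}.$$

*The local guarantee.* Suppose $\mathcal E_1,\dots,\mathcal E_{r-1}$ hold. The ratios $x_i/x_{i-1}=1/\tau_i$ are positive and decreasing, so summation by parts gives
$$\sum_{i=1}^{r-1}x_i(\xi_i-\sqrt c\,x_i)\ge0 .$$
By Cauchy–Schwarz, $\|\xi\|^2\ge c\sum_{i=1}^{r-1}x_i^2$. Including the start probability, we get
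$$P_+(N\ge r)\le e^{-(cw_r-o(1))\ell}.$$
On the other hand, $\bar\Phi(a_r/\mu)=e^{-(c^2w_r+o(1))\ell}$. Since $c^2<c$, Lemma 3.2 eventually applies.

*The subject's loss.* Consider the event that the server starts and $\xi_i>\sqrt c\,x_i$ for all $i\ge1$. It has probability at least $e^{-(c+o(1))\ell}$, because $\|x\|=1$. On this event $N=R$, and (3) gives
$$L=m\ell Z_R\ge m\ell\sum_{r=1}^R\big(2c^{3/2}x_{r-1}x_r+c^2m_*x_{r-1}^2\big)\ge c^2\gamma\,m\ell .$$
Apply Lemma 2.4(b) with $\eta=e^{-(1-c)\ell/2}$, which is $o(m)$ by regularity. We obtain $\varepsilon_R\ge(c^2\gamma-o(1))m\ell$. Now let $c\to1$. ∎

### 3.4 Small Federations

When $s$ is small compared with $\ell$, the server can afford to demand unanimity in every round. The resulting bound is not asymptotic.

**Theorem 3.4.** *Let $2\delta<\eta<1$. Define $z>0$ by $\bar\Phi(z)=\delta/\eta$, and put $k=\min\{s,\lfloor z^2/4\rfloor\}$. For every finite $R$,*
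$$\varepsilon_R\ge 2^{-2^{1-R}}\,k\mu z+\log(1-\eta).$$

*Proof.* Assume $k\ge1$, since otherwise there is nothing to prove. Run GradualRR among $k$ users with $t_r=k$, and keep the other users silent.

Let $\pi_r$ be the probability under $P_+$ that a user reports $+1$ in round $r$, given that it did so in all earlier rounds. By (2),
$$\pi_1=\frac{1+\rho_1}2,\qquad \pi_r=\frac{1+\rho_r}{1+\rho_{r-1}}\cdot\frac{1+\rho_{r-1}/\rho_r}{2}\quad(r\ge2).$$
Thus $\pi_r$ depends only on $a_1,\dots,a_r$, and $\pi_r<1$ when these levels are strictly increasing.

Starting from any $z_1\ge\sqrt k$, define recursively
$$p=\bar\Phi(z_1),\qquad a_r=\mu z_r,\qquad \bar\Phi(z_{r+1})=\bar\Phi(z_r)\,\pi_r^k .$$
The $z_r$ are strictly increasing and $P_+(N\ge r)=\bar\Phi(z_r)$. By Lemma 3.2 the protocol is locally $\mu$-Gaussian. With probability $\bar\Phi(z_{R+1})$ all $R$ rounds are unanimous, and then $L=k\mu z_R$.

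Put $\kappa_r=-k\log\pi_r$, so that $\kappa_1\le k\log2$. The Mills ratio bound $-(\log\bar\Phi)'(t)\ge t$, together with $z_r^2\ge k$, gives
$$\kappa_r\ge\frac{z_{r+1}^2-z_r^2}{2}\ge k\log\frac{z_{r+1}}{z_r}. \tag{4}$$
By the AM–GM inequality and the concavity of $\tanh$,
$$\pi_{r+1}\ge\sqrt{\rho_r/\rho_{r+1}}\ge\sqrt{z_r/z_{r+1}} .$$
Combining this with (4) gives $\kappa_{r+1}\le\kappa_r/2$. Using (4) again,
$$z_{R+1}^2\le z_1^2+4k\log2,\qquad \log(z_{R+1}/z_R)\le2^{1-R}\log2 .$$

The choice $z_1=\sqrt k$ gives $z_{R+1}^2<4k\le z^2$, and the choice $z_1=z$ gives $z_{R+1}>z$. By continuity, some choice gives $z_{R+1}=z$. For that choice $z_R\ge2^{-2^{1-R}}z$, and Lemma 2.4(b) completes the proof. ∎

## 4 Privacy Loss of Arbitrary Protocols

Fix a locally $\mu$-concentrated $R$-round protocol and subject adjacent $D,D'$. All probabilities in this section are under $P=P_D$.

Let $P_j$ be the transcript law when only $D_j$ is replaced by $D'_j$. Let $\mathcal F_r$ be generated by $\omega$ and the first $r$ rounds. Let $X_{j,r}$ be the density of $P_j$ with respect to $P$ on $\mathcal F_r$. Put $L_{j,r}=-\log X_{j,r}$ and $L=\log(dP_D/dP_{D'})$.

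### 4.1 General Bounds

**Lemma 4.1.**

*(a) Each $(X_{j,r})_r$ is a positive martingale starting at $1$. Given $\mathcal F_{r-1}$, the variables $X_{1,r},\dots,X_{s,r}$ are independent.*

*(b) $L=\sum_jL_{j,R}$.*

*(c) $\mathbb EX_{j,r}^2\le e^{\mu^2}$, and $P(|L_{j,r}|\ge\mu^2/2+\mu z)\le2e^{-z^2/2}$ for all $z\ge0$.*

The proof is in the appendix. Part (b) and Hölder's inequality give
$$\mathbb Ee^{\lambda L}\le\prod_j\big(\mathbb Ee^{s\lambda L_{j,R}}\big)^{1/s}\le e^{s\lambda(s\lambda+1)\mu^2/2}.$$
By Theorem 3.1, this rule for combining moments accountants is tight up to the factor $2^s$. A Chernoff bound and Lemma 2.4(a) now give, for all parameters,
$$\varepsilon_\infty\le s\mu\sqrt{2\ell}+s\mu^2/2. \tag{5}$$

For the rest of Section 4.1 and in Sections 4.2 and 4.3, consider a regular sequence with $\ell=o(s)$. Put
$$\beta=8\sqrt{(\ell+\log s)/s},$$
so that $\beta\to0$. Write $\bar y$ for $y$ clipped to $[-\beta,\beta]$, and define
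$$Y_{j,r}=\frac{1-X_{j,r}}{m},\qquad W_r=\sum_j\bar Y_{j,r}^2 .$$

**Lemma 4.2.** *The following hold eventually, uniformly in the protocol and in $R$, $j$ and $r$.*

*(a) Both $P(Y_{j,r}\ne\bar Y_{j,r})$ and $\mathbb E|Y_{j,r}-\bar Y_{j,r}|$ are at most $(\delta/s)^2$.*

*(b) $\mathbb Ee^{cW_r/2}=O(1)$ for each fixed $c\in(0,1)$.*

*(c) Outside an event of probability $o(\delta)$,*
$$L/m\le\sum_j\bar Y_{j,R}+(m_*+o(1))\,W_R/2 .$$

This proof is also in the appendix.

### 4.2 Privacy Loss for Any Number of Rounds

**Lemma 4.3.** $\varepsilon_\infty\le(2+m_*+o(1))\,m\ell$.

*Proof.* Fix $c\in(0,1)$ and let $h(y)=\exp(y-y^2/(2c))$. Then $h'/h=1-y/c$ and $h''/h=(1-y/c)^2-1/c$. So eventually $h$ is concave on $[-\beta,\beta]$ and satisfies $|h'|\le2h$ there. For $y\in\mathbb R^s$ define
$$U(y)=\min\Big\{1,\ \frac\delta4\prod_jh(\bar y_j)\Big\},\qquad \tilde U(y)=U(y)-2\sum_j|y_j-\bar y_j| .$$
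As a function of one coordinate, $U$ is concave and $2$-Lipschitz on $[-\beta,\beta]$, and constant on each side of that interval. Hence $\tilde U$ is concave in each coordinate on all of $\mathbb R$.

By Lemma 4.1(a), we can apply Jensen's inequality to one user at a time in each round. This gives $\mathbb E\tilde U(Y_{\cdot,R})\le\tilde U(0)=\delta/4$. By Lemma 4.2(a), $\mathbb EU(Y_{\cdot,R})\le\delta/4+o(\delta)$. So outside an event of probability $\delta/4+o(\delta)$ we have $U(Y_{\cdot,R})<1$, that is,
$$\sum_j\bar Y_{j,R}<\ell+\log4+W_R/(2c).$$

By Lemma 4.2(b), $W_R/2\le\ell/c^2$ outside an event of probability $O(e^{-\ell/c})=o(\delta)$. By Lemma 4.2(c), with probability at least $1-\delta$,
$$L\le\big(1+c^{-3}+m_*c^{-2}+o(1)\big)\,m\ell .$$
No estimate depends on $R$. Apply Lemma 2.4(a) and let $c\to1$. ∎

### 4.3 Privacy Loss for a Fixed Number of Rounds

The variance of a round is determined before that round's noise is drawn. A large variance and a large deviation in the same round must therefore be paid for separately. This gives one constraint per round, and the ratios $\tau_r$ tell us how to combine the constraints.

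**Lemma 4.4.** *For fixed finite $R$, $\ \varepsilon_R\le(\gamma_R(m_*)+o(1))\,m\ell$.*

*Proof.* Fix $c\in(0,1)$ and define
$$M_{j,r}=\mathbb E[\bar Y_{j,r}\mid\mathcal F_{r-1}],\qquad \Delta_r=\sum_j(\bar Y_{j,r}-M_{j,r}),$$
$$v_r=\sum_j\operatorname{Var}(\bar Y_{j,r}\mid\mathcal F_{r-1}),\qquad V_r=\mathbb E[W_r\mid\mathcal F_{r-1}]=v_r+\sum_jM_{j,r}^2 .$$
Let $d_r$ be the least $d\ge0$ with $\Delta_r\le\sqrt{2v_rd}+\beta d$. We claim that, outside an event of probability $o(\delta)$, the following hold for every $r$:
$$V_r/2+d_r+\dots+d_R\le\ell/c^2, \tag{6}$$
$$\sum_j|M_{j,r}-\bar Y_{j,r-1}|\le1, \tag{7}$$
$$|W_r-V_r|\le2\beta\sqrt{V_r\ell}+\beta^2\ell . \tag{8}$$

For (6), Bernstein's inequality gives $P(d_r>d\mid\mathcal F_{r-1})\le e^{-d}$. Hence $\mathbb E[e^{cd_r}\mid\mathcal F_{r-1}]\le1/(1-c)$. The variable $V_r$ is $\mathcal F_{r-1}$-measurable, so iterated conditioning and Jensen's inequality give
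$$\mathbb Ee^{c(V_r/2+d_r+\dots+d_R)}\le(1-c)^{-R}\,\mathbb Ee^{cV_r/2}\le(1-c)^{-R}\,\mathbb Ee^{cW_r/2}=O(1).$$
By Markov's inequality, (6) fails with probability $O(e^{-\ell/c})=o(\delta)$.

For (7), recall that $Y_{j,r}$ is a martingale. By Lemma 4.2(a), the left side has expectation at most $2s(\delta/s)^2=o(\delta)$.

For (8), the terms $\bar Y_{j,r}^2$ lie in $[0,\beta^2]$. Given $\mathcal F_{r-1}$ they are independent, with total variance at most $\beta^2V_r$. Bernstein's inequality with $t=2\ell$ bounds the failure probability by $2\delta^2$. This proves the claim.

Now assume (6), (7), (8) and the inequality of Lemma 4.2(c). By (6) and (8), $W_r=V_r+o(\ell)$. By (7), $|\sum_jM_{j,r}^2-W_{r-1}|\le2\beta$. Since $W_0=0$, induction shows that $V_r$ and $W_r$ both equal $v_1+\dots+v_r+o(\ell)$.

Inequality (7) also gives $\sum_j\bar Y_{j,R}\le\sum_r\Delta_r+R$, and (6) gives $\beta d_r=o(\ell)$. Therefore
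$$L/m\le\sum_{r=1}^R\Big(\sqrt{2v_rd_r}+m_*\frac{v_r}2\Big)+o(\ell).$$

Take $\tau$ and $\gamma$ from Lemma 2.5, applied to $m_*$. Since $\sqrt{2v_rd_r}\le v_r/(2\tau_r)+\tau_rd_r$, the sum is at most
$$\sum_{r=1}^R\Big((\gamma-\tau_{r-1})\frac{v_r}2+\tau_rd_r\Big)=\sum_{r=1}^R(\tau_r-\tau_{r-1})\Big(\frac{v_1+\dots+v_r}2+d_r+\dots+d_R\Big).$$
The weights $\tau_r-\tau_{r-1}$ are positive and sum to $\gamma$. By (6), the right side is at most $\gamma\ell/c^2+o(\ell)$. Apply Lemma 2.4(a) and let $c\to1$. ∎

### 4.4 The Optimal Horizontal Composition Theorem

**Theorem 4.5.** *Fix $R\in\{1,2,\dots,\infty\}$ and consider any regular sequence.*

*(a) If $\ell=o(s)$, then $\varepsilon_R=(\gamma_R(m_*)+o(1))\,\mu\sqrt s\,\ell$.*

*(b) If $\ell=\Omega(s)$, then $\varepsilon_R=\Theta(s\mu\sqrt\ell)$.*

*(c) If $\ell\ge2s$, then $\varepsilon_\infty=(1+o(1))\,s\mu\sqrt{2\ell}$.*

*Proof.* Part (a) combines Theorem 3.3 with Lemmas 4.3 and 4.4.

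The upper bounds in (b) and (c) follow from (5), whose second term $m^2/2$ is of lower order. For the lower bounds, use Theorem 3.4 with $\eta=m/\ell$. Regularity gives $z\sim\sqrt{2\ell}$ and $\log(1-\eta)=o(m)$. Then $k=\Omega(s)$ in case (b), and $k\sim s$ in case (c). For $\varepsilon_\infty$, take the supremum over $R$. ∎

Taking $m$ proportional to $1/\ell$ in part (a) tells the users how to set their budgets.

**Corollary 4.6.** *Fix $\varepsilon>0$ and $R$, and let $\ell\to\infty$ with $\ell=o(s)$. The supremum of the $\mu$ for which every locally $\mu$-Gaussian $R$-round protocol is subject level $(\varepsilon,\delta)$-DP is*
$$(1+o(1))\,\frac{\varepsilon}{2\cos\frac{\pi}{R+2}\,\sqrt s\,\log(1/\delta)} .$$

Adaptive composition would allow $\mu\sim\varepsilon/\sqrt{2s\ell}$, which is too large by a factor of order $\sqrt{\log(1/\delta)}$.

## 5 Numerical Evaluation

The gap already appears at the parameters of the experiments in [17], namely $s=16$, $\varepsilon=4$ and $\delta=10^{-5}$. Take $\mu=0.225$. Adaptive composition would certify $0.9$-GDP, and hence
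$$H_4\le\bar\Phi(4/0.9-0.45)-e^4\,\bar\Phi(4/0.9+0.45)\approx5.5\times10^{-6}.$$

Now run SharedScale. We have $\Pr[A\ge1/2]\ge2\bar\Phi(20/9)>0.026$. Given any such $A$, each reply is positive under $P_+$ with probability at least $e^{1/2}/(1+e^{1/2})$. So at least 13 of the 16 replies are positive with probability above $0.09$, and in that case $L\ge5$. Therefore
$$H_4(P_+\|P_-)\ge0.026\cdot0.09\cdot(1-e^{-1})>1.4\times10^{-3}.$$
Every user's reply has exactly the law of the Gaussian mechanism, yet the subject's $\delta$ is more than 140 times the target.

## 6 Conclusion

We determined the optimal horizontal composition theorem for Gaussian and moments accountant guarantees that hold on honest executions. In large federations the loss is linear in $\log(1/\delta)$. For constant $\varepsilon$, its leading constant grows from $1$ to $2$ with the number of rounds. In small federations nothing asymptotically better than group privacy can be guaranteed. To rely on the $\sqrt s$ rule for $\mu$, a federation needs more information than these local guarantees, such as guarantees against every server strategy.

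For $\ell=\Omega(s)$ outside case (c) of Theorem 4.5, we have determined the loss only up to a constant factor. The exact constant there remains open.

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.

[2] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: On simultaneously solving how and what. arXiv:1103.2626.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. arXiv:1711.04740.

[5] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[6] D. L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. *Annals of Probability* 9, 1981.

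[7] V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability* 27, 1999.

[8] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.

[9] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B* 84, 2022.

[10] C. Dwork, G. N. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[11] X. Fan, I. Grama, Q. Liu. Large deviation exponential inequalities for supermartingales. *Electronic Communications in Probability* 17, 2012.

[12] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. arXiv:1311.0776.

[13] F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality* 7, 2016.

[14] E. Lesigne, D. Volný. Large deviations for martingales. *Stochastic Processes and their Applications* 96, 2001.

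[15] Z. Liu, A. Li. Cross-silo de-anonymization under local differential privacy: Threat model, phase transition, and coordination necessity. arXiv:2606.16763.

[16] X. Lyu. Composition theorems for interactive differential privacy. arXiv:2207.09397.

[17] V. J. Marathe, P. Kanani, D. Peterson, G. Steele Jr. Subject granular differential privacy in federated learning. arXiv:2206.03617.

[18] I. Mironov. Rényi differential privacy. CSF, 2017.

[19] S. Vadhan, T. Wang. Concurrent composition of differential privacy. arXiv:2105.14427.

[20] S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. STOC, 2023.

[21] X. Xiao, Y. Tao, M. Chen. Optimal random perturbation at multiple privacy levels. VLDB, 2009.

## A Additional Proofs

**Proof of Lemma 2.4.** For (a), every event $S$ satisfies $P(S)\le P(L>\varepsilon)+e^\varepsilon Q(S)$.

For (b), take $S=\{L\ge t\}$. Then $Q(S)\le e^{-t}P(S)$, so $(1-e^{\varepsilon-t})P(S)\le\delta\le\eta P(S)$. Hence $e^{\varepsilon-t}\ge1-\eta$. ∎

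**Proof of Lemma 2.5.** The quadratic form in (1) has a tridiagonal matrix with diagonal $(m,\dots,m,0)$ and ones beside the diagonal. For $m=0$ this is the adjacency matrix of a path on $R+1$ vertices. Its top eigenvalue is $2\cos\frac\pi{R+2}$, with unit eigenvector
$$x_i=\sqrt{\tfrac{2}{R+2}}\,\sin\tfrac{(i+1)\pi}{R+2}.$$
Using this as a test vector for general $m$, and bounding the row sums, we get
$$2\cos\tfrac\pi{R+2}+m\big(1-\tfrac2{R+2}\big)\le\gamma_R(m)\le2+m .$$
This proves the limit.

The matrix is nonnegative and irreducible, so by the Perron–Frobenius theorem it has a strictly positive top eigenvector $x$. For $1\le r\le R$, dividing row $r-1$ of the eigenvalue equation by $x_{r-1}$ gives $\tau_{r-1}+m+1/\tau_r=\gamma$. The last row gives $\tau_R=\gamma$. Subtracting consecutive equations gives
$$1/\tau_r-1/\tau_{r+1}=\tau_r-\tau_{r-1}.$$
Since $\tau_1>\tau_0$, the sequence increases by induction. ∎

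**Proof of Lemma 4.1.** Feed user $j$ a fixed $\omega$ and fixed messages from the other users. The law of its own messages then depends on the data only through $D_j$, and it disintegrates into one kernel per round. Because the private coins are independent, the messages of round $r$ are drawn independently from these kernels, given $\mathcal F_{r-1}$.

Let $f_{j,r}$ and $f'_{j,r}$ be the densities of the round $r$ kernels for $D_j$ and $D'_j$, taken with respect to their average and evaluated at the transcript. With respect to a common measure, $P$ has density $\prod_{j,r}f_{j,r}$. The density of $P_j$ is obtained by priming the factors of user $j$, and that of $P_{D'}$ by priming all factors.

The moment bound holds in both directions, so $P$ and $P_j$ are mutually absolutely continuous. Hence $X_{j,r}=\prod_{i\le r}f'_{j,i}/f_{j,i}$ is a positive martingale. Given $\mathcal F_{r-1}$, it depends only on user $j$'s message. This proves (a).

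By (a), the product $\prod_jX_{j,R}$ has mean $1$. So $P_{D'}$ has no singular part with respect to $P$, and this product is its density. This proves (b).

For (c), Jensen's inequality and the moment bound give
$$\mathbb EX_{j,r}^{-\lambda}\le e^{\lambda(\lambda+1)\mu^2/2}\quad(\lambda\ge0),$$
$$\mathbb EX_{j,r}^{\lambda}\le\mathbb E_{P_j}X_{j,R}^{\lambda-1}\le e^{\lambda(\lambda-1)\mu^2/2}\quad(\lambda\ge1).$$
Also $\mathbb EX_{j,r}^\lambda\le1$ for $0\le\lambda\le1$. The case $\lambda=2$ gives the second moment, and Chernoff's bound gives both tails. ∎

**Proof of Lemma 4.2.** Note that $\mu\to0$ and $m\beta=8\mu\sqrt{\ell+\log s}\to0$. The number $1-m\bar Y_{j,r}$ is $X_{j,r}$ clipped to $[1-m\beta,1+m\beta]$. The mean value theorem therefore gives
$$m|\bar Y_{j,r}|\le(1+m\beta)\,|L_{j,r}| . \tag{9}$$

(a) If clipping occurs, then by (9), eventually,
$$|L_{j,r}|\ge\frac{m\beta}{1+m\beta}\ge\frac{\mu^2}2+4\mu\sqrt{\ell+\log s}.$$
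By Lemma 4.1(c), this has probability at most $2(\delta/s)^8$. Eventually we also have $\mathbb EY_{j,r}^2\le(e^{\mu^2}-1)/m^2\le1$. Cauchy–Schwarz then gives $\mathbb E|Y_{j,r}-\bar Y_{j,r}|\le\sqrt2\,(\delta/s)^4$.

(b) By convexity and (9),
$$e^{cW_r/2}\le\frac1s\sum_je^{cs\bar Y_{j,r}^2/2}\le\frac1s\sum_j\exp\Big(\frac{c(1+m\beta)^2}{2}\cdot\frac{L_{j,r}^2}{\mu^2}\Big).$$
Eventually $c(1+m\beta)^2\le(1+c)/2<1$. The tail bound in Lemma 4.1(c) then bounds each expectation by a constant that depends only on $c$.

(c) By (a), outside an event of probability $\delta^2/s$ no $Y_{j,R}$ is clipped. In that case
$$L_{j,R}=-\log(1-m\bar Y_{j,R})\le m\bar Y_{j,R}+(1+O(m\beta))\,m^2\bar Y_{j,R}^2/2 .$$
Sum over $j$ and apply Lemma 4.1(b). ∎
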